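# Limits of randomly started variational EM for dynamic and multi-layer block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Xu and Airoldi showed that the maximum-likelihood estimate (MLE) for the multi-graph stochastic block model is consistent as the number of layers $T$ grows. With balanced classes, their argument needs a number of nodes $N$ of order $1/\delta$, where $\delta$ measures class separation. They compute the estimate by variational EM and conjecture that this approximation also performs well. We study how far their guarantee extends to that algorithm when edge probabilities are bounded away from 0 and 1.

For $K$ weakly separated classes with equal expected degrees, the algorithm stays near a random initial assignment once $T\ge(1+\eta)\,2N\log N/(K(K+1))$, for any fixed $\eta>0$. For two symmetric classes and polynomially many layers, $T\ge N^3$, we find its limiting success probability. It needs $N$ of order $\delta^{-2}$ from a random assignment and $\delta^{-8/7}$ from uniform soft memberships. In a range of $\delta$, the same two-class algorithm succeeds with fewer layers, so adding informative layers turns exact recovery into failure.

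## 1 Introduction

Networks observed over time, or through several kinds of relation, form a *multi-graph* on one set of nodes. In the multi-graph stochastic block model (SBM), all layers share the classes, but each layer has its own connection probabilities. Han et al. (2015) proved that the MLE recovers the classes as $T\to\infty$, provided that $\delta$ times the smallest class size exceeds a constant.

The MLE requires an exponential search, so they replace it with variational EM, started from random points or from spectral clustering of the mean graph. They conjecture that the variational approximation performs well, as it does for one layer.

We show that their theorem does not extend to this algorithm. Every node helps to fit the $TK(K+1)/2$ probabilities against which it is then scored. This rewards the node for keeping its current label, and the reward grows linearly in $T$, as the signal does.

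We first prove that this effect traps the algorithm, for any fixed number of weakly separated classes with equal expected degrees (Section 4.1). For two symmetric classes, we then find how many nodes are needed to overcome it and give a start that avoids it (Section 4.2). Finally we show that fewer layers can give exact recovery, and that our bound on $T$ has the best possible constant for $K=2$ (Section 4.3).

Our main contribution is the exact order of the number of nodes required in the two-class model. All results concern the iteration. We make no claim against the global maximizer of the variational objective.

## 2 Related work

The multi-graph SBM goes back to Holland et al. (1983). Paul and Chen (2016) studied its MLE with growing $N$ and $K$, and also computed it variationally. Lei et al. (2023) gave statistical and computational thresholds for a two-class version. The two-class instances below are easy by comparison: when $N\delta/\log N\to\infty$, one layer already determines the classes (Mossel et al., 2016).

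For a single layer, variational EM is due to Daudin et al. (2008). Its global maximizer is consistent (Celisse et al., 2012; Bickel et al., 2013), and its iterates are accurate from a good start (Zhang and Zhou, 2020; Liu et al., 2026). Sarkar et al. (2021) showed that, with one layer and estimated parameters, a random start collapses to uniform memberships. Their analysis of correlated starts also contains the cubic dependence on the overlap that appears below.

The closest work on the mechanism is by Lederman et al. (2026). They show that a point's influence on its own centroid makes almost every partition a fixed point of Lloyd's algorithm, for $n$ points from a noisy Gaussian mixture in dimension $d\gtrsim n^3$. They suggest that EM is affected too. Such self-influence is also familiar as the reaction term of Thouless et al. (1977).

In our setting the memberships are soft, so the whole trajectory must be controlled. The signal is also cubic in the overlap, which produces the exponents $2$ and $8/7$. We know of no earlier thresholds for variational EM with a growing number of layers.

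## 3 Multi-graph stochastic block model

Node $i$ has class $c_i\in\{1,\dots,K\}$. The edges $G^t_{ij}$, for $i<j$ and $t\le T$, are independent $\mathrm{Bern}(P^t_{c_ic_j})$. We fix $K\ge2$ and $C_0>0$, and assume that for some $p_t\in[C_0,1-C_0]$,

$$|P^t_{kl}-p_t|\le\epsilon,\qquad \sum_l n_l(c)\,(P^t_{kl}-p_t)=0\quad\text{for all }k,t. \tag{1}$$

Here $n_l(c)$ is the size of class $l$. The second condition says that the classes have equal expected degrees, apart from the missing self-edges.

Let $b$ be an $N\times K$ matrix of memberships with columns $B_k$. Put $n_k=\sum_i b_{ik}$ and $n_{kl}=\sum_{i\ne j}b_{ik}b_{jl}$. One round of the algorithm of Han et al. computes $\hat P^t_{kl}=B_k'G^tB_l/n_{kl}$ and the scores

$$S_{ik}(b)=\log\frac{n_k}{N}+\sum_t\sum_l\sum_{j\ne i}b_{jl}\left[G^t_{ij}\log\hat P^t_{kl}+(1-G^t_{ij})\log(1-\hat P^t_{kl})\right]. \tag{2}$$

It then sets $b_{ik}\propto e^{S_{ik}}$ for all $i$. The label of node $i$ is $\arg\max_k b_{ik}$. The algorithm *recovers* $c$ if, up to a permutation of the classes, all labels are correct from some round on.

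We identify an assignment $z$ with its 0–1 membership matrix $Z$, whose columns are $Z_k$. Its correlation with the truth is measured by

$$\operatorname{disc}(z)=\max_{k,l}\left|\#\{i:c_i=k,\ z_i=l\}-n_k(c)n_l(z)/N\right|.$$

In the *symmetric two-class model*, $c\in\{\pm1\}^N$, $\sum_i c_i=0$, and

$$P^t_{c_ic_j}=p_t+s_t\sqrt{\gamma\,p_t(1-p_t)}\;c_ic_j,$$

with arbitrary signs $s_t=\pm1$. The separation $\delta$ of Han et al. is then the smallest second difference of $\sigma(p)=p\log p+(1-p)\log(1-p)$ across the two probabilities of a layer. Hence $\delta=\gamma(1+O(\gamma))$.

For two classes we write $B_\pm=(\mathbf 1\pm u)/2$. A round is then $u\mapsto\tanh H(u)$, where $H_i=(S_{i+}-S_{i-})/2$. The *overlap* is $\rho(u)=c'u/N$. The algorithm *fails* if the overlap is $o(1)$ uniformly over all rounds.

Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. Random starts are independent of the data. Throughout,

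$$h=T/N,\qquad L=\log^2N,\qquad A=T\gamma,\qquad T_*=\frac{2N\log N}{K(K+1)}.$$

## 4 Variational estimation for the multi-graph stochastic block model

### 4.1 Inconsistency of variational EM

The first theorem shows that the algorithm is trapped once it fits slightly more than $N\log N$ connection probabilities.

**Theorem 1.** *Assume (1) with $\epsilon^2\sqrt N\to0$, and fix $\eta,a>0$.*

*(a) Start from a uniformly random assignment $z$. If $T\ge(1+\eta)T_*$, then whp every iterate satisfies $\sum_{i,k}|b_{ik}-Z_{ik}|\le\sqrt N$. If $T\ge(2+\eta)T_*$, then whp no label ever changes.*

*(b) Let $T\ge N^3$, $\sqrt N\le Q\le N$ and $\epsilon^2Q^3=o(N)$. Then whp no label ever changes, simultaneously for all starts $z$ with $\operatorname{disc}(z)\le Q$ and $\min_k n_k(z)\ge aN$.*

There is no upper limit on $T$, so the theorem covers $T\to\infty$ at a large fixed $N$.

The idea is to split each score into self-influence, signal and noise, uniformly near $z$. Let $X^t_{ij}=(G^t_{ij}-p_t)/\sqrt{p_t(1-p_t)}$, with zero diagonal, and let $\bar X^t=EX^t$ and $W^t=X^t-\bar X^t$. The signal is

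$$D_{ik}=\sum_t\sum_l\frac{(\bar X^tZ_l)_i\;Z_k'\bar X^tZ_l}{n_k(z)\,n_l(z)}.$$

**Lemma 1.** *Assume (1), $Q\ge\sqrt N$, $\epsilon^2Q^3=O(N)$ and $\epsilon^2Q^4=o(N^2)$. Consider assignments with $\operatorname{disc}(z)\le Q$ and $\min_kn_k(z)\ge aN$, in one of two settings:*

*(i) one fixed $z$, with $h\to\infty$ and $\tau=L^{-4}$;*

*(ii) all such $z$, with $T\ge N^3$, $\tau\le L^5$ and $\tau\sqrt N=o(Q)$.*

*Then $D_{ik}=O(h\epsilon^2Q^3/N)$. Whp, whenever $\|b-Z\|_1\le\tau\sqrt N$ (entrywise norm) and $b_{ik}\ge1/2$,*

$$S_{ik}-S_{ik'}\ge\tilde S_{ik}-\tilde S_{ik'}-o(h),\qquad \tilde S_{ik}=\frac{T(K+1)}{n_k(z)}\Big(b_{ik}-\frac12\Big)+D_{ik}+g_{ik}. \tag{3}$$

*In (i), the random variables $g_{ik}$ do not depend on $b$. If also $n_k(z)\sim N/K$ for all $k$, then with $\mu=K(K+1)h$,*

$$E\,e^{(g_{ik'}-g_{ik})/2}\le e^{(1+o(1))\mu/4}. \tag{4}$$

*In (ii), $g_{ik}=0$. If also $T\le N^{C_1}$ for a constant $C_1$, then (3) is an equality up to $o(h)$ for all $k,k'$.*

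Both proofs are in Appendix A.

*Remark 1.* The proof finds an invariant product of convex sets, one for each node. Theorem 1 therefore also holds if updates are damped, or if each round updates only some nodes.

*Remark 2.* Starting from the mean graph need not help. In the two-class model, let $p_t$ be constant, let the signs alternate, and let $T\ge N^3$ be even. The law of the mean graph then does not depend on $c$. For uniformly random balanced $c$, any assignment computed from the mean graph has discrepancy $O_P(\sqrt N)$. If $\gamma\sqrt N\to0$ and its classes have linear size, part (b) applies to it.

### 4.2 Minimum number of nodes

We now find how large the network must be for the signal to overcome the self-influence.

**Theorem 2.** *Consider the symmetric two-class model with $N^3\le T\le N^{C_1}$. Let $\xi$ be standard normal and let $\lambda\in[0,\infty)$.*

*(a) Let the initial $u_i$ be independent uniform signs. If $\gamma N^{1/2}\to\lambda$, the probability of recovery tends to $P(\lambda|\xi^3-\xi|>3)$.*

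*(b) Let the initial $u_i$ be independent and uniform on $[-1,1]$. If $\gamma N^{7/8}\to\lambda$, the probability of recovery tends to $P(\lambda^4|\xi^3-\xi|^3>1125\sqrt3)$.*

*In (a) and (b), whp the algorithm either recovers $c$ or fails.*

*(c) Let the initial $u_i$ independently equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. If $(\log N)^9/N\le\gamma=o(N^{-1/2})$, the algorithm recovers $c$ whp.*

*(d) If $\gamma N\to\infty$ and $\gamma\sqrt N\to0$, then whp the fraction of the $2^N$ assignments from which the algorithm recovers $c$ is*

$$\exp\left\{-\Big(\frac12+o(1)\Big)\Big(\frac{9}{\gamma^2N}\Big)^{1/3}\right\}.$$

The limits in (a) and (b) rise from 0 to 1 with $\lambda$, which gives Table 1. By (d), polynomially many restarts from random assignments do not improve the exponent 2.

**Table 1.** Number of nodes for two symmetric classes with many layers.

| Method | Number of nodes |
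|---|---|
| MLE (Han et al., 2015) | order $\delta^{-1}$ suffices |
| Variational EM, random assignment | threshold of order $\delta^{-2}$ |
| Variational EM, uniform memberships | threshold of order $\delta^{-8/7}$ |
| Variational EM, half the nodes undecided | order $\delta^{-1}\log^9(1/\delta)$ suffices |

An assignment pushes each node toward its current label with strength $3h$. It pushes toward the true partition with strength $h\gamma|q^3-Nq|/N$, where $q=c'z$. Comparing the two gives (a) and (d).

From a soft start, the nearly undecided nodes follow the signal for one round. This raises $|q|$ to order $\gamma N^{3/2}$, and the same comparison then gives (b).

Two more lemmas are needed. The first describes the opening round. Call $u\in[-1,1]^N$ *typical with second moment $m$* if $\sum u_i$, $\sum c_iu_i$, $\sum c_iu_i^2$ and $\sum(u_i^2-m)$ are all at most $L\sqrt N$ in absolute value.

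**Lemma 2.** *In the two-class model, let $\gamma=O(N^{-1/2})$ and $T\le N^{C_1}$, and fix a typical $u$. Put $q=c'u$ and*

$$d=\frac{Aq(q^2-\|u\|^2)}{N^2},\qquad e_N=\frac{L^4(1+h+\sqrt A)}{\sqrt N},\qquad g_i=\frac1{N^2}\sum_t\sum_{x\in\{\mathbf 1,u\}}(W^tx)_i\;u'W^tx.$$

*Whp, for all $i$,*

$$H_i(u)=g_i+c_id+O(e_N),\qquad g_i=(1+2m)hu_i+O(e_N+L\sqrt h). \tag{5}$$

*Suppose also that $u\in\{\pm1\}^N$ and $h=O(\log N)$, and let $\varphi(y)=E\tanh(y+\sqrt{3h}\,\xi)$. For any deterministic signs $a_i$ and real numbers $y_i$,*

$$\sum_ia_i\tanh(g_i+y_i)=\sum_ia_i\varphi(3hu_i+y_i)+O_P(L^2\sqrt N). \tag{6}$$

The second describes the closing rounds, in which $u$ depends on the data. Let $W^\Sigma=\sum_ts_tW^t$ and

$$M(u)=AN\rho(u)^3,\qquad \Omega(u)=\frac{\sqrt\gamma}{N}\max_{x,y\in\{\mathbf 1,u\}}|x'W^\Sigma y|.$$

**Lemma 3.** *In the two-class model, let $\gamma\to0$, $T\le N^{C_1}$ and $\omega_N\to0$. Whp, $\Omega(u)=O(\sqrt{AN})$ for all $u\in[-1,1]^N$, and the following hold.*

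*(a) One round gives overlap $1-o(1)$ from every $u$ with $\rho>0$ and*

$$\max\left\{\frac{|\mathbf 1'u|}{N},\ \frac1{N\rho^2},\ \frac{1+h}{M},\ \frac{\rho\,\Omega}{M}\right\}\le\omega_N.$$

*(b) If $A/(1+h)\to\infty$, the algorithm recovers $c$ from every $u$ with $\rho\ge1-\omega_N$.*

The proofs are in Appendix B. Replacing $c$ by $-c$ leaves the model unchanged, so Lemma 3 also covers negative overlaps.

*Remark 3.* Some upper limit on $T$ is needed in Theorem 2(a). For fixed $N$ and $T\to\infty$, each node $i$ eventually has a layer consisting of one edge at $i$. Under an assignment whose classes have at least two nodes, that layer gives score $-\infty$ to every other label of $i$. Theorem 1 does not rely on this degeneracy.

### 4.3 Recovery from fewer layers

With fewer layers, noise releases some nodes from their initial labels. These nodes can carry the signal into the next round.

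**Theorem 3.** *Consider the symmetric two-class model with $\gamma=o(N^{-1/2})$, started from a uniformly random assignment. Put $\chi=e^{-3h/2}$. If, for some fixed $\eta>0$,*

$$\min\{A^4\chi^3,\ A^{5/2}\chi\}\ge N^{1/2+\eta}, \tag{7}$$

*then the algorithm recovers $c$ whp.*

*In particular, suppose also that $\gamma=N^{-\alpha+o(1)}$ with $1/2\le\alpha<4/5$, and let $\vartheta(\alpha)=\min\{4-5\alpha,\ (7-8\alpha)/3\}$. Then whp the algorithm recovers $c$ if $N\le T\le(\vartheta(\alpha)-\eta)T_*$, and fails if $T\ge(1+\eta)T_*$.*

The proof is in Appendix C. Since $\vartheta(1/2)=1$, the transition at $\alpha=1/2$ is sharp. For example, with $\gamma=1/(\sqrt N\log N)$, the algorithm passes from exact recovery to chance accuracy as $T$ increases through $\frac13N\log N$.

## 5 Discussion

The consistency theorem for the MLE does not transfer to variational EM from the usual random starts. In the two-class model the algorithm needs polynomially more nodes, and extra layers can destroy a recovery that it would otherwise achieve. In the setting of Theorem 2(c), leaving half the nodes undecided removes the loss up to logarithms.

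Our results are asymptotic, and we have not run simulations. For $1/2<\alpha<4/5$, the behavior between $\vartheta(\alpha)T_*$ and $T_*$ remains open. So do sparse layers, classes with unequal expected degrees, and recovery for $K>2$.

## Appendix A. Proof of Theorem 1

We begin with three facts that are used throughout.

**Concentration.** The entries of $W^t$ above the diagonal are independent, centered and bounded, with variance $1+O(\epsilon)$. By Hoeffding's inequality, $x'W^ty$ is sub-Gaussian with scale $O(\|x\|\|y\|)$.

Let $\|W\|$ be the supremum of $\sum_t\theta_t\,x'W^ty$ over unit vectors $\theta,x,y$. A union bound over $1/6$-nets of the spheres gives $E\|W\|^2=O(N+T)$ and, whp,

$$\|W\|=O(\sqrt{N+T}),\qquad\|W^\Sigma\|=O(\sqrt{NT}),\qquad\max_t\|W^t\|=O(\sqrt N). \tag{8}$$

The last bound assumes $T\le N^{C_1}$.

**Expansion.** Let $v_t=p_t(1-p_t)$ and $w^t_{kl}=B_k'X^tB_l/n_{kl}$, so that $\hat P^t_{kl}=p_t+\sqrt{v_t}\,w^t_{kl}$. Subtract from the layer-$t$ term of (2) its value at $\hat P^t\equiv p_t$, which does not depend on $k$. What remains is

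$$S^t_{ik}=\sum_l\left[(X^tB_l)_i\,\theta^t_{kl}-(n_l-b_{il})\,\kappa^t_{kl}\right], \tag{9}$$

where $\theta=\sqrt{v_t}\,(\operatorname{logit}\hat P-\operatorname{logit}p_t)$ and $\kappa=\mathrm{KL}(p_t\|\hat P)$. For small $w$, we have $\theta=w+O(w^2)$ and $\kappa=w^2/2+O(|w|^3)$.

**A bound for every layer.** If $b_{ik}\ge1/2$, then

$$S^t_{ik}-S^t_{ik'}\ge-O(N\log N). \tag{10}$$

Indeed, the layer-$t$ term of (2) for $k'$ is at most zero. For $k$, put $x=\sum_{j\ne i}b_{jl}G^t_{ij}$. Then $\hat P^t_{kl}\ge x/(2N^2)$, so $x\log\hat P^t_{kl}\ge-1-N\log(2N^2)$. Non-edges are treated in the same way.

### Proof of Lemma 1

*Means.* Expand the joint class counts of $c$ and $z$ around $n_k(c)n_l(z)/N$ and use (1). This gives

$$(\bar X^tZ_l)_i=O(\epsilon Q)=o(\sqrt N),\qquad Z_k'\bar X^tZ_l=O(\epsilon Q^2)=o(N), \tag{11}$$

and hence the bound on $D_{ik}$. Since $\tau\sqrt N=o(Q)$, replacing $Z$ by $b$ changes these two quantities by $o(\epsilon Q)$ and $o(\epsilon Q^2)$.

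*Bad layers.* Let $f_i$ be $\sqrt N$ times the $i$th coordinate vector. Put $\mathcal A=\{Z_1,\dots,Z_K,f_1,\dots,f_N\}$ and $Y^t(x,y)=x'X^ty/N$. Call layer $t$ good, and set $I_t=1$, if $|Y^t|\le L$ on $\mathcal A^2$. Otherwise set $I_t=0$.

By (11) and Hoeffding's inequality, a layer is bad with probability at most $e^{-c_1L^2}$, for a constant $c_1>0$. Whp there are at most $T/(N^2L)$ bad layers. In (i) this is Markov's inequality. In (ii), the binomial tail bound gives failure probability $e^{-c_2NL}$ for each $z$, and we sum over at most $K^N$ assignments.

By (10), bad layers contribute at least $-o(h)$ to (3). If $T\le N^{C_1}$, then (8) makes every $w^t_{kl}$ small. Each layer then contributes $O(N)$, so bad layers contribute $o(h)$ in absolute value.

*Good layers.* Each $B_l$ equals $Z_l$ plus a combination of the $f_j$ with total absolute weight at most $\tau$. In a good layer, (9) therefore becomes

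$$S^t_{ik}=\sum_l\left[\frac{N^{3/2}Y^t(f_i,B_l)Y^t(B_k,B_l)}{n_{kl}}-\frac{(n_l-b_{il})N^2\,Y^t(B_k,B_l)^2}{2n_{kl}^2}\right]+O(N^{-3/2+o(1)}). \tag{12}$$

The remainders sum to $o(h)$, and $\log(n_k/N)=O(1)=o(h)$. Also $n_{kl}=n_k(z)n_l(z)(1+O(\tau/\sqrt N+1/N))$. We split the sum of the main terms over good layers into its expectation and its fluctuation.

*Expectation.* By Cauchy–Schwarz, dropping $I_t$ changes each expectation by less than any power of $1/N$. Independence of the edges and (11) give

$$E\big[(X^tB_l)_i\,B_k'X^tB_l\big]=\sum_{j\ne i}b_{jl}(b_{ik}b_{jl}+b_{jk}b_{il})+(\bar X^tZ_l)_i\,Z_k'\bar X^tZ_l+o(N).$$

The first sum is $n_l(z)\,b_{ik}(1+1_{k=l})+o(N)$. Likewise,

$$E(B_k'X^tB_l)^2=n_k(z)n_l(z)(1+1_{k=l})+o(N^2).$$

Summing (12) over $l$ and $t$ gives the first two terms of $\tilde S_{ik}$, up to $o(h)$.

*Fluctuation.* Define the multilinear form

$$F(x_1,x_2,x_3,x_4)=\sum_t\Big(I_tY^t(x_1,x_2)Y^t(x_3,x_4)-E\big[I_tY^t(x_1,x_2)Y^t(x_3,x_4)\big]\Big).$$

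By Hoeffding's inequality, $|F|\le\Delta$ on $\mathcal A^4$ except with probability $2(N+K)^4e^{-\Delta^2/(2TL^4)}$.

In (ii), take $\Delta=L^3\sqrt{NT}$, which permits a union bound over $z$. By multilinearity, the whole fluctuation is $O((1+\tau)^4\Delta/\sqrt N)=o(h)$.

In (i), take $\Delta=L^3\sqrt T$ and define

$$g_{ik}=\sum_l\frac{N^{3/2}F(f_i,Z_l,Z_k,Z_l)}{n_k(z)n_l(z)}.$$

The fluctuation is $g_{ik}+O(\tau\Delta/\sqrt N+\Delta/N)=g_{ik}+o(h)$. This proves (3) and its two-sided version.

*The bound (4).* For $k\ne k'$, the difference $g_{ik}-g_{ik'}$ is the centered sum of the independent variables $I_t\zeta_t$, where

$$\zeta_t=\sum_l(X^tZ_l)_i\left[\frac{Z_k'X^tZ_l}{n_k(z)n_l(z)}-\frac{Z_{k'}'X^tZ_l}{n_{k'}(z)n_l(z)}\right].$$

Deleting the edges at $i$ from the brackets changes $\zeta_t$ by $O(1/N)$ in root mean square. It also makes the brackets independent of the factors $(X^tZ_l)_i$, which are mutually independent. The two terms in each bracket use disjoint edges. By (11),

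$$E\zeta_t^2=(1+o(1))(K+1)\Big(\frac1{n_k(z)}+\frac1{n_{k'}(z)}\Big)=(1+o(1))\frac{2\mu}T.$$

Since $I_t\zeta_t=O(L^2/\sqrt N)$, its centered moment generating function at $-1/2$ is at most $\exp\{(1+o(1))E\zeta_t^2/8\}$. Multiplying over $t$ proves (4). ∎

### Proof of Theorem 1

(a) Choose $Q\le N$ with $Q/\sqrt N\to\infty$ and $\epsilon^2Q^3=o(N)$. Whp $\operatorname{disc}(z)\le Q$ and $n_k(z)\sim N/K$. Condition on such a $z$ and apply Lemma 1(i), in which $D_{ik}=o(h)$.

Fix a small $\beta>0$, and put

$$m_i=\min_{k\ne z_i}(\mu+g_{iz_i}-g_{ik}),\qquad r_i=\begin{cases}1,&m_i\le2\beta\mu,\\ Ke^{\beta\mu-m_i},&m_i>2\beta\mu.\end{cases}$$

In both cases $r_i\le Ke^{\beta\mu-m_i/2}$. By (4),

$$E\sum_ir_i\le K^2N\,e^{-(1/4-\beta-o(1))\mu}.$$

Now $\mu=2(T/T_*)\log N$. For $\beta$ small enough, Markov's inequality gives whp $\sum r_i\le N^{1/2-\eta'}$ for some $\eta'>0$. It gives $\sum r_i=o(1)$ when $T\ge(2+\eta)T_*$.

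It remains to show that the set $\{b:1-b_{iz_i}\le r_i\text{ for all }i\}$, which contains $Z$, is invariant. Its members satisfy $\|b-Z\|_1\le2\sum r_i\le\tau\sqrt N$, so (3) applies.

Nodes with $m_i\le2\beta\mu$ are unconstrained. Any other node has $b_{iz_i}\ge1-Ke^{-\beta\mu}=1-o(1)$. Hence $S_{iz_i}-S_{ik}\ge m_i-\beta\mu$ for $k\ne z_i$, and its next value satisfies $1-b_{iz_i}\le r_i$.

(b) Apply Lemma 1(ii) with $\tau=L^{-4}$. If $1-b_{iz_i}\le1/N$ for all $i$, then (3) gives $S_{iz_i}-S_{ik}\ge h$ for $k\neq z_i$. Since $Ke^{-h}\le1/N$, this set is also invariant. ∎

## Appendix B. Proof of Theorem 2

In the two-class model,

$$\bar X^t=s_t\sqrt\gamma\,(cc'-I),\qquad\operatorname{Var}X^t_{ij}=1-\gamma+\beta_tc_ic_j,\quad\beta_t=O(\sqrt\gamma). \tag{13}$$

### Proof of Lemma 2

*Reduction to a quadratic form.* For $x,y\in\{\mathbf 1,u\}$, typicality gives

$$(\bar X^tx)_i=O(\sqrt{\gamma N}\,L),\qquad x'\bar X^ty=O(\sqrt\gamma\,L^2N). \tag{14}$$

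Whp $|(W^tx)_i|\le L\sqrt N$ and $|x'W^ty|\le LN$ for all $i,t$. Hence (9) gives, up to a term that does not depend on $k$,

$$S_{ik}=\log\frac{n_k}N+\sum_l\left[\frac{N^2}{n_{kl}}U_{kl}-\frac{(n_l-b_{il})N^3}{2n_{kl}^2}V_{kl}\right]+O(e_N),$$

where

$$U_{kl}=N^{-2}\sum_t(X^tB_l)_i\,B_k'X^tB_l,\qquad V_{kl}=N^{-3}\sum_t(B_k'X^tB_l)^2.$$

Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality, whp for all $i$, both $U_{kl}$ and $g_i$ lie within $O(L\sqrt h)$ of their means, and $V_{kl}$ lies within $O(L\sqrt{h/N})$ of its mean. Also $EU_{kl}=O(hL^3)$ and $EV_{kl}=O(h)$.

We have $n_l=N/2$ and $n_{kl}=N^2/4$ up to factors $1+O(L/\sqrt N)$. Substituting these values costs $O(e_N)$, so

$$H_i=\frac1{N^2}\sum_t\sum_{x\in\{\mathbf 1,u\}}(X^tx)_i\,u'X^tx-2(V_{++}-V_{--})+O(e_N).$$

For both signs $k$, we have $\sum_jb_{jk}^2=N(1+m)/4+O(L\sqrt N)$ and $\sum_jc_jb_{jk}^2=O(L\sqrt N)$. By (13) and (14), the two values of $E(B_k'X^tB_k)^2$ differ by $O(L^4N^{3/2})$. Thus $V_{++}-V_{--}=O(e_N)$.

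Now write $X=W+\bar X$ in the first sum. The terms with two factors $W$ give $g_i$. Those with two factors $\bar X$ give

$$\frac A{N^2}\left[(c_iq-u_i)(q^2-\|u\|^2)+\mathbf 1'u\right]=c_id+O(e_N).$$

The mixed terms are linear in $W$. By (14) and Hoeffding's inequality, they are whp $O(L^3\sqrt{A/N})$. Finally,

$$Eg_i=\frac1{N^2}\sum_{t,x}\sum_{j\ne i}\operatorname{Var}(X^t_{ij})\,x_j(u_ix_j+u_jx_i)=(1+2m)hu_i+O(hL/\sqrt N).$$

This proves (5).

*The mean in (6).* Layer $t$ contributes $N^{-1/2}\sum_x\alpha_x\psi_x$ to $g_i$, where $\alpha_x=(W^tx)_i/\sqrt N$ and $\psi_x=u'W^tx/N$. Deleting the edges at $i$ changes $\psi_x$ by $O(N^{-1/2})$ in fourth-moment norm, and makes it independent of $\alpha_{\mathbf 1}$ and $\alpha_u$. Up to $O(L/\sqrt N)$, (13) gives

$$E\alpha_{\mathbf 1}^2=E\alpha_u^2=E\psi_{\mathbf 1}^2=1,\qquad E\psi_u^2=2,\qquad E\alpha_{\mathbf 1}\alpha_u=0.$$

Hence $\operatorname{Var}g_i=3h+O(hL/\sqrt N)$.

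The third absolute moments of the layer contributions sum to $O(h/\sqrt N)$, and the first three derivatives of $\tanh$ are bounded. Lindeberg's replacement argument therefore gives

$$E\tanh(g_i+y_i)=\varphi(3hu_i+y_i)+O(hL/\sqrt N).$$

*The variance in (6).* We use the Efron–Stein inequality. Resampling $W^t_{jj'}$ changes $g_i$ by $\Delta_i+\tilde\Delta_i$. Here $\Delta_i=N^{-2}\sum_x\lambda_x(W^tx)_i$, with bounded coefficients $\lambda_x$ that do not depend on $i$. The term $\tilde\Delta_i$ vanishes unless $i\in\{j,j'\}$, and is $O(N^{-2}(1+\sum_x|u'W^tx|))$.

Let $r_i=a_i\operatorname{sech}^2(g_i+y_i)$. The left side of (6) changes by at most a constant times

$$N^{-2}\sum_x|r'W^tx|+\sum_i\Delta_i^2+|\tilde\Delta_j|+|\tilde\Delta_{j'}|.$$

Summed over $t,j,j'$, the square of the first term is $O(\|W\|^2)$. The second term is $O(1/N)$ deterministically, and the last two have second moment $O(N^{-2})$. There are at most $N^2T$ entries, so the variance is $O(N+T)$. This proves (6). ∎

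### Proof of Lemma 3

We work on the event (8), which gives the bound on $\Omega$.

(a) Here $n_l\sim N/2$, $n_{kl}\sim N^2/4$ and $c'B_k=kN\rho/2$ for $k=\pm1$. Since $N\rho^2\to\infty$,

$$w^t_{kl}=s_t\sqrt\gamma\,kl\rho^2(1+o(1))+\nu^t_{kl},\qquad\nu^t_{kl}=B_k'W^tB_l/n_{kl}.$$

By (8), $\max_t|w^t_{kl}|=o(1)$ and $N\sum_t(\nu^t_{kl})^2=O(1+h)=o(M)$. Therefore

$$N\sum_t(w^t_{kl})^2=M\rho+o(M). \tag{15}$$

We sum (9) over $t$ and treat its three parts in turn.

By (15), the terms in $\kappa$ give $-M\rho/2+o(M)$ for both $k$. They cancel in $H_i$ up to $o(M)$.

The terms in $\bar X$ give $\sum_l(c_ilN\rho/2-b_{il})\sqrt\gamma\sum_ts_t\theta^t_{kl}$, where

$$\sqrt\gamma\sum_ts_t\theta^t_{kl}=klA\rho^2(1+o(1))+O(\Omega/N)+O(\sqrt\gamma\,M/N).$$

Their total is $kc_iM+o(M)$.

The terms in $W$ form the vector $\sum_l\sum_t\theta^t_{kl}W^tB_l$. By (15), its Euclidean norm is $O(\|W\|\sqrt M)$. Consequently

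$$H_i=c_iM(1+o(1))+R_i,\qquad\|R\|^2=O(N(1+h)M)=o(NM^2). \tag{16}$$

All but $o(N)$ nodes thus have $c_iH_i\ge M/2$, and $M\to\infty$.

(b) We may assume $\omega_N\ge1/N$. If $\rho\ge1-\omega_N$, then $|\mathbf 1'u|\le\omega_NN$ and $M\sim AN$. The hypotheses of (a) hold with another vanishing sequence.

In (16) we now have $\|R\|=o(M)$, so $c_iH_i\sim AN$ for every $i$. The next iterate has all labels correct and again has overlap at least $1-\omega_N$. The claim follows by induction. ∎

### Proof of Theorem 2

*The basin of attraction.* Let $Q$ and $\tau\ge L^{-4}$ be as in Lemma 1(ii). Consider $z\in\{\pm1\}^N$ with $|\mathbf 1'z|\le N/\log N$ and $|q|\le Q$, where $q=c'z$. Then $\operatorname{disc}(z)=|q|/4$, and (13) gives

$$D_{ik}=A\sum_l\frac{(c_ilq/2-Z_{il})\,(klq^2/4-n_k(z)1_{k=l})}{n_k(z)n_l(z)}=kc_ih\Lambda(z)+o(h),$$

where $\Lambda(z)=\gamma q(q^2-N)/N$. By Lemma 1(ii), whp for all such $z$ and all $u$ with $\|u-z\|_1\le\tau\sqrt N$,

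$$H_i(u)=h\,[\,3u_i+c_i\Lambda(z)+o(1)\,]. \tag{17}$$

Suppose $|u_i-z_i|\le1/N$ outside a set of at most $\tau\sqrt N/3$ nodes, and fix $\eta>0$. There are two cases.

- If $|\Lambda(z)|\le3-\eta$, then (17) preserves this property, with the same exceptional set. When $Q=o(N)$, the algorithm fails.
- If $|\Lambda(z)|\ge3+\eta$, the next overlap is $\pm(1-o(1))$. When $\gamma N\to\infty$, Lemma 3(b) gives recovery.

(a) Take $Q=C\sqrt N$ and $\tau=L^{-4}$, and let $z$ be the start. With $\xi_N=q/\sqrt N\Rightarrow\xi$, we have $\Lambda(z)=\gamma\sqrt N(\xi_N^3-\xi_N)$. Let $N\to\infty$, then $C\to\infty$ and $\eta\to0$. If $\lambda=0$, only the first case occurs. Otherwise $\gamma N\to\infty$.

For (b) and (c), the start $u$ is whp typical, and Lemma 2 with $h\ge N^2$ gives

$$H_i(u)=h\left[(1+2m)u_i+c_id/h+O(L^4/\sqrt N)\right]. \tag{18}$$

Here $d/h=\gamma\sqrt N\,m^{3/2}(\xi_N^3-\xi_N+o_P(1))$, with $\xi_N=c'u/\sqrt{mN}\Rightarrow\xi$.

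(b) Now $m=1/3$. Put

$$x=\frac{3d}{5h}=\frac{\gamma\sqrt N}{5\sqrt3}\,(\xi_N^3-\xi_N+o_P(1)),\qquad z_i=\operatorname{sign}(u_i+c_ix).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $u_i$ in each class is uniformly within $O_P(N^{-1/2})$ of the uniform one. Hence $c'z=Nx+O_P(\sqrt N)$ and $\mathbf 1'z=O_P(\sqrt N)$.

By the same inequality and (18), the first iterate is within $1/N$ of $z$ outside $O_P(L^4\sqrt N)$ nodes. The two cases above therefore apply with $Q=CN^{5/8}$ and $\tau=L^5$. Moreover,

$$\Lambda(z)=\gamma N^2x^3+o_P(1)\Rightarrow\frac{\lambda^4(\xi^3-\xi)^3}{375\sqrt3}.$$

We conclude as in (a).

(c) Now $m=1/2$, and whp $L^4/\sqrt N\ll|d|/h\ll1$. By (18), the undecided nodes move to $\operatorname{sign}(d)\,c_i(1-o(1))$, and the others move to $u_i(1-o(1))$. The new iterate has mean $o(1)$ and overlap $\pm(1/2+o(1))$. Lemma 3(a) applies because $|M|\asymp AN$. Lemma 3(b) then applies because $A/(1+h)\sim\gamma N\to\infty$.

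(d) Let $q_*=(3N/\gamma)^{1/3}$, so that $\sqrt N\ll q_*\ll N^{2/3}$. Take $Q=2q_*$ and $\tau=L^{-4}$. Then $\Lambda(z)=3(q/q_*)^3+o(1)$.

Among assignments with $|\mathbf 1'z|\le N/\log N$, those with $|q|\le(1-\eta)q_*$ fail, and those with $(1+\eta)q_*\le|q|\le2q_*$ recover $c$. The assignments with $|\mathbf 1'z|>N/\log N$ form a negligible fraction, at most $2e^{-N/(2L)}$. For each fixed $y>0$, the binomial moderate deviation estimate gives

$$P(|q|\ge yq_*)=\exp\{-(1+o(1))\,y^2q_*^2/(2N)\}.$$

Since $q_*^2/N=(9/(\gamma^2N))^{1/3}$, letting $\eta\to0$ finishes the proof. ∎

## Appendix C. Proof of Theorem 3

Since $A\le h\sqrt N$, condition (7) forces $h=O(\log N)$ and $N^{1/5}\le A\le N^{1/2+o(1)}$. It also gives $(A\chi)^3\ge N^{1/2+\eta}/A$. Hence $A\chi\ge N^{\eta/4}$ and $\chi\ge N^{-1/2}$ for large $N$.

The start $u$ is whp typical, and $d=AN^{-1/2}(\xi_N^3-\xi_N)$ with $\xi_N\Rightarrow\xi$. Replacing $c$ by $-c$ if necessary, we may condition on a typical $u$ with

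$$AN^{-1/2}/L\le d=o(\log N).$$

Then $e_N=o(d)$ and $e_N=o(1)$. Each of the four values of $(c_i,u_i)$ occurs $N/4+O(L\sqrt N)$ times. We check that the first iterate $\tilde u$ satisfies the hypotheses of Lemma 3(a).

*Overlap.* By (5) and monotonicity, $c_i\tilde u_i\ge c_i\tanh(g_i+c_id/2)$. Since $\varphi$ is odd, (6) gives

$$\rho(\tilde u)\ge\tfrac12\left[\varphi(3h+d/2)-\varphi(3h-d/2)\right]-O_P(L^2/\sqrt N).$$

Shifting the Gaussian density shows that

$$\varphi'(3h)=E\operatorname{sech}^2(3h+\sqrt{3h}\,\xi)=\chi\,E\operatorname{sech}(\sqrt{3h}\,\xi)\ge\chi N^{-o(1)}.$$

Also $\operatorname{sech}^2(x+y)\ge e^{-2|y|}\operatorname{sech}^2x$, so $\varphi'\ge e^{-d}\varphi'(3h)$ within distance $d/2$ of $3h$. As $A\chi\ge N^{\eta/4}$, the error term is negligible, and whp

$$\rho(\tilde u)\ge A\chi N^{-1/2-o(1)}. \tag{19}$$

Thus $N\rho^2\to\infty$. By (7), $M\ge A^4\chi^3N^{-1/2-o(1)}\gg1+h$.

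*Balance.* Apply (6) with $a_i=1$ and $y_i=c_id$. The four values $\varphi(\pm3h\pm d)$ sum to zero, so $\mathbf 1'\tilde u=o(N)$ whp.

*The term $\Omega$.* Apply (6) with $a_i=u_i$ and $y_i=-2du_i$. Using $1-\tanh y\le e^{-y}$, we get whp

$$\|\tilde u-u\|_1\le N\big(1-\varphi(3h-2d)\big)+N^{1/2+o(1)}\le N\chi e^{2d}+N^{1/2+o(1)}\le\chi N^{1+o(1)}.$$

For the fixed vectors $x,y\in\{\mathbf 1,u\}$, Hoeffding's inequality gives whp $|x'W^\Sigma y|\le LN\sqrt T$ and $\|W^\Sigma x\|_\infty\le L\sqrt{NT}$. Expand $\tilde u=u+(\tilde u-u)$, and bound the quadratic term by (8) and $\|\tilde u-u\|^2\le2\|\tilde u-u\|_1$. This yields

$$\Omega(\tilde u)=O\Big(L\sqrt A\,\big(1+\|\tilde u-u\|_1/\sqrt N\big)\Big)\le\sqrt A\,\chi N^{1/2+o(1)}.$$

By (19) and (7),

$$\frac{\rho\,\Omega}M=\frac{\Omega}{AN\rho^2}\le\frac{N^{1/2+o(1)}}{A^{5/2}\chi}\to0.$$

Lemma 3(a) now shows that the second iterate has overlap $1-o(1)$. Since $A/(1+h)\to\infty$, Lemma 3(b) gives recovery.

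For the final statement, note that $\chi=N^{-T/(2T_*)}$, and that $A\ge N^{1-\alpha-o(1)}$ when $T\ge N$. If $T\le(\vartheta(\alpha)-\eta)T_*$, then (7) holds with $\eta/3$ in place of $\eta$. Failure for $T\ge(1+\eta)T_*$ follows from Theorem 1(a). ∎
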